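# Bayes optimality of collective forward-backward inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a population of $M$ individuals that follow the same hidden Markov model and are observed without labels for $T$ time steps. Collective forward-backward algorithms replace the exact posterior, a sum over all data associations, by an entropy minimization. We determine the error of this replacement. For strongly mixing dynamics, the collective estimates agree with the exact posterior marginals up to a factor $1+O(1/M)$. The bound holds for all data and does not depend on the horizon, the state space or the observation model. For an entire trajectory the relative entropy is $O(T/M^2)$. Both orders are sharp. For stable linear Gaussian models, the collective Gaussian forward-backward algorithm attains the minimum mean square error for the population mean and covariance up to a factor $1+O(1/M)$, again uniformly in $T$. A Kalman filter driven by sample covariances attains the same accuracy online.

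## I. Introduction

The forward-backward algorithm and the Kalman filter compute the exact posterior of one individual in a hidden Markov model (HMM). In animal migration, crowd monitoring and multi-target tracking, many individuals are measured at once, and it is not known which one produced which measurement. With $M$ individuals and $T$ time steps, the exact posterior is then a mixture over $(M!)^{T-1}$ associations.

Collective graphical models [2], [3] describe such data. Maximizing a Stirling approximation of the likelihood leads to a multi-marginal entropic transport problem [4], which the collective forward-backward (CFB) algorithm solves by message passing [5], [6]. Singh and Chen [1] derived its linear Gaussian form, the collective Gaussian forward-backward (CGFB) algorithm. A continuous time filter appears in [7]. These methods are exact for $M=1$. For larger $M$, their justification has been a large deviation argument [4], [5], whose remainder grows with the horizon and with the number of states.

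Consistency as $M\to\infty$ says little here. When the data come from the model, the prior already estimates population averages with error $O(M^{-1/2})$ without using any measurement. To show that an algorithm uses the data optimally, one has to compare it with the exact posterior on a finer scale. For filtering, the comparison must also survive $T\to\infty$ with $M$ fixed.

The closest results concern two fully observed snapshots, where the likelihood is a single permanent. McCullagh [9] approximated such permanents through Sinkhorn scaling. Harchaoui, Liu and Pal [10] expanded the exact posterior coupling to second order for i.i.d. data. Duan, Lyu and Powell [11] proved partition function asymptotics and a central limit theorem around the Sinkhorn solution. For longer chains, [8] gives a Gaussian approximation of the counts in a fixed finite model, and [12] proves stability of fully observed Schrödinger bridges with many marginals. To our knowledge, no horizon-uniform comparison with the exact posterior was available.

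In this paper we prove such a comparison, with the optimal rate $1/M$. The main step is to construct, from the exact posterior, random messages that satisfy the CFB equations up to noise whose mean and variance are both $O(1/M)$. The Gaussian model needs a different argument, based on exchanging the futures of two individuals.

Section II defines the exact and the collective estimates, and Section III states the main results. Section IV derives a recursive filter, and Section V shows sharpness. Section VI concludes. The longer proofs are in the Appendix.

## II. Background

We write $[M]=\{1,\dots,M\}$ and $\nu(f)=\int f\,d\nu$.

### A. Collective Hidden Markov Models

Each of $M$ independent individuals follows an HMM on a standard Borel state space, with initial law $\lambda_1$ and observation densities $g_t(x,o)$. At each time the measurements are shuffled by an independent uniform permutation and reported as $o_t^1,\dots,o_t^M$. Their empirical distribution is $y_t$. Our first result uses the usual strong mixing condition of filtering theory [13].

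**Assumption 1.** There are measures $\lambda_{t+1}$ and a constant $\kappa$ such that
$$p(dx_{t+1}\mid x_t)=K_t(x_t,x_{t+1})\,\lambda_{t+1}(dx_{t+1}),\qquad 1\le K_t\le\kappa. \tag{1}$$

This covers finite chains with a positive transition matrix, and nondegenerate smooth diffusions on compact connected manifolds sampled at a fixed interval. It places no restriction on $\lambda_1$ or $g_t$.

Call the data *admissible* if $0<\int g_t(x,o_t^j)\lambda_t(dx)<\infty$ for all $t,j$. This says that their likelihood is positive and finite. Let $\nu_t^j$ be the probability measure proportional to $g_t(x,o_t^j)\lambda_t(dx)$.

We describe an individual by $Z_t=(X_t,J_t)$, where $J_t\in[M]$ is the index of its measurement. Put
$$m_t(dx,j)=\frac1M\nu_t^j(dx),\qquad W(dz)=\prod_{t<T}K_t(x_t,x_{t+1})\prod_{t\le T}m_t(dz_t). \tag{2}$$
By Bayes' rule, the posterior of the population is proportional to $W^{\otimes M}$ restricted to the event that the $M$ indices are distinct at every time. Let $\mathbb P$ be the resulting law of one individual's trajectory. By exchangeability, its $X_t$-marginal $n_t^{B}$ is the posterior mean of the empirical distribution of the hidden states.

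### B. Collective Forward-Backward Algorithm

For positive functions $v_t$ on $[M]$, let $\mathbb Q^v$ be the probability measure proportional to $W(dz)\prod_t v_t(j_t)$. Its ordinary forward and backward messages are $a_1^v=b_T^v=1$ and
$$a^v_{t+1}(x)=\frac{m_t\big(v_ta_t^vK_t(\cdot,x)\big)}{m_t(v_ta_t^v)},\qquad b^v_{t-1}(x)=\frac{m_t\big(v_tb_t^vK_{t-1}(x,\cdot)\big)}{m_t(v_tb_t^v)}. \tag{3}$$
They take values in $[1,\kappa]$, and the law of $Z_t$ is proportional to $v_ta_t^vb_t^vm_t$.

Exactly one measure $\mathbb Q=\mathbb Q^u$ of this form makes every $J_t$ uniform. It is the entropy projection of $W$ onto these constraints [14], and it is the fixed point of CFB with aggregate observations $y_t$. Its $X_t$-marginal $n_t$ is the CFB estimate.

Write $\alpha_t=a_t^u$ and $\beta_t=b_t^u$. Uniformity of $J_t$ allows the normalization $u_t(j)=1/\nu_t^j(\alpha_t\beta_t)$. The CFB equations then read
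$$\alpha_{t+1}=F_t(\alpha_t,\beta_t),\qquad \beta_{t-1}=B_t(\alpha_t,\beta_t), \tag{4}$$
where
$$F_t(a,b)(x)=\frac{\sum_j\nu_t^j(aK_t(\cdot,x))/\nu_t^j(ab)}{\sum_j\nu_t^j(a)/\nu_t^j(ab)},\qquad B_t(a,b)(x)=\frac{\sum_j\nu_t^j(bK_{t-1}(x,\cdot))/\nu_t^j(ab)}{\sum_j\nu_t^j(b)/\nu_t^j(ab)}.$$

### C. Collective Gaussian Forward-Backward Algorithm

The Gaussian HMM has states in $\mathbb R^d$, observations in $\mathbb R^{d_o}$, and
$$X_1\sim\mathcal N(\pi,\Pi),\qquad X_{t+1}\mid X_t\sim\mathcal N(AX_t,Q),\qquad O_t\mid X_t\sim\mathcal N(CX_t,R), \tag{5}$$
with $\Pi,Q,R$ positive definite. In general it does not satisfy Assumption 1. Let $\Sigma$ be the covariance of $O=(O_1,\dots,O_T)$ and $\Lambda=\Sigma^{-1}$. The Kalman smoother gives
$$X_t\mid O\sim\mathcal N(l_t+L_tO,\,V_t),\qquad L_t=\operatorname{Cov}(X_t,O)\Lambda.$$

CGFB [1] uses the sample mean $\hat\mu_t$ and sample covariance $\hat P_t$ of the measurements. All sample covariances below are normalized by $M-1$. At its fixed point, the prior is multiplied by one exponential-quadratic factor in each $o_t$, chosen so that $O_t\sim\mathcal N(\hat\mu_t,\hat P_t)$. The covariance $\hat\Sigma$ of $O$ under this law satisfies
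$$\hat\Sigma^{-1}=\Lambda+\Theta,\qquad \Theta\text{ block diagonal},\qquad \hat\Sigma_{tt}=\hat P_t. \tag{6}$$
If all $\hat P_t$ are positive definite, (6) has a unique positive definite solution. It minimizes the strictly convex function $\operatorname{tr}(\Lambda\hat\Sigma)-\log\det\hat\Sigma$ subject to the prescribed diagonal blocks, as in covariance selection [15]. The factors do not alter the law of the states given $O$, so the CGFB output is
$$\mu_t=l_t+L_t\hat\mu,\qquad P_t=V_t+L_t\hat\Sigma L_t^\top. \tag{7}$$

## III. Main Results

### A. Strongly Mixing Models with Arbitrary Data

**Theorem 1.** *Under Assumption 1 there is a constant $c$, depending only on $\kappa$, such that the following hold for all $M$, all $T$ and all admissible data.*

*(a) We have $d\mathbb P/d\mathbb Q=e^{\Psi(j_1,\dots,j_T)}$, and changing one argument of $\Psi$ changes its value by at most $c/M$.*

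*(b) For every set $I$ of $\ell$ consecutive times, the laws $\mathbb P_I,\mathbb Q_I$ of $(Z_t)_{t\in I}$ satisfy*
$$e^{-c\ell/M}\le\frac{d\mathbb P_I}{d\mathbb Q_I}\le e^{c\ell/M}. \tag{8}$$
*In particular, $e^{-c/M}n_t\le n_t^B\le e^{c/M}n_t$ for every $t$.*

*(c) $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le cT/M^2$.*

*Proof.* See Appendix A. ∎

Part (b) covers state distributions, flows between consecutive times and association probabilities. The error is relative, so it also applies to rare events. Taking $t=T$ gives a time-uniform bound for the filter. The data need not have been generated by the model.

The theorem also gives a joint sampler. Draw a trajectory from $\mathbb Q$, delete the measurements it used, recompute $\mathbb Q$, and repeat.

**Corollary 1.** *For $k<M$, the relative entropy of the exact posterior of $k$ individuals with respect to the law of the first $k$ draws is at most $cTk/(M(M-k))$.*

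*Proof.* Given some trajectories, the posterior of the other individuals is the posterior for the remaining measurements. The chain rule and Theorem 1(c) give the bound $cT\sum_{n=M-k+1}^Mn^{-2}$. ∎

For example, half of the population is sampled jointly with vanishing total variation error when $T=o(M)$.

### B. Gaussian Models

Let $\bar x_t$ and $S_t$ be the sample mean and sample covariance of the $M$ hidden states. Let $\mathcal Y=\sigma(y_1,\dots,y_T)$, which contains the complete unlabeled data and not only their first two moments. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|_2=(E|\cdot|^2)^{1/2}$.

**Theorem 2.** *Let the data be generated by (5), where $A$ has spectral radius less than one. There is a constant $c$, depending only on the model parameters, such that for all $M\ge d_o+9$ and all $t\le T$,*
$$\mu_t=E[\bar x_t\mid\mathcal Y],\qquad \big\|P_t-E[S_t\mid\mathcal Y]\big\|_2\le\frac cM. \tag{9}$$
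*Moreover, with the infimum taken over all $\mathcal Y$-measurable estimators,*
$$E|P_t-S_t|^2\le\Big(1+\frac cM\Big)\inf_{\tilde S}E|\tilde S-S_t|^2. \tag{10}$$

*Proof.* See Appendix B. ∎

The identity for the mean follows from linearity. The statement about the covariance is the substantial one. It says that fitting a Gaussian to each snapshot and skipping data association together cost only a fraction $O(1/M)$ of the Bayes risk.

## IV. Connections to the Kalman Filter

Running CGFB on the full history becomes more expensive with time, which motivated the sliding windows of [1]. We now obtain the accuracy of Theorem 2 at constant cost per step.

The sample covariances obey the linear state space model
$$S_{t+1}=AS_tA^\top+Q+\mathcal E_t,\qquad \hat P_t=CS_tC^\top+R+\mathcal E_t'. \tag{11}$$
Reveal the variables of the population in the order $X_1,O_1,X_2,O_2,\dots$. Each noise term then has conditional mean zero. Hence the noise terms are uncorrelated with one another and with $S_1$.

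Let $\Pi_t=\operatorname{Cov}(X_t)$, and let $\mathcal W(\Pi)$ be the operator $H\mapsto\Pi H\Pi$ on symmetric matrices. A Gaussian sample covariance with mean $\Pi$ has covariance operator $\frac2{M-1}\mathcal W(\Pi)$. By orthogonality, the covariances of $S_1$, $\mathcal E_t$ and $\mathcal E'_t$ are $\frac2{M-1}$ times
$$\mathcal W(\Pi),\qquad \mathcal W(\Pi_{t+1})-\mathcal W(A\Pi_tA^\top),\qquad \mathcal W(C\Pi_tC^\top+R)-\mathcal W(C\Pi_tC^\top),$$
respectively. Let $P_t^{K}$ be the estimate of $S_t$ given by the standard Kalman filter for (11). Its gains depend on neither $M$ nor the data.

**Corollary 2.** *Under the hypotheses of Theorem 2 with $T=t$, the covariance bounds (9) and (10) hold with $P_t^K$ in place of $P_t$.*

*Proof.* See Appendix B. ∎

Two Kalman filters, one driven by $\hat\mu_t$ and one by $\hat P_t$, therefore estimate the first two population moments online with asymptotically minimal risk.

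*Remark 1.* The sliding window of length one does not have this accuracy. Take a scalar model with $AC\ne0$ and $t\ge2$. The coefficient of $\hat P_t$ in that recursion is the square of the usual Kalman gain [7, Prop. 5], and it tends to $C^2\Pi_t^2/\Sigma_{tt}^2$ as $M\to\infty$. The gain for (11) is $C^2e_t/(C^4e_t+\Sigma_{tt}^2-C^4\Pi_t^2)$, where $2e_t/(M-1)$ is the prediction error variance. Since $e_t<\Pi_t^2$, this gain is strictly smaller. By the delta method, the two estimates differ at order $M^{-1/2}$.

## V. Sharpness of the Rates

Consider a chain on $\{+,-\}$ with uniform initial law that keeps its state with probability $2/3$, so that $\kappa=2$. Let the states be observed exactly, let $M=2n$, and let every snapshot contain $n$ individuals in each state.

**Theorem 3.** *In this example there is an absolute constant $c_0>0$ such that*
$$\mathbb P(X_{t+1}=X_t)-\mathbb Q(X_{t+1}=X_t)\ge\frac{c_0}M,\qquad \mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\frac{2c_0^2(T-1)}{M^2}.$$
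*The total variation distance between $\mathbb P$ and $\mathbb Q$ tends to $1$ if $T/M^2\to\infty$, and to $0$ if $T/M^2\to0$.*

*Proof.* By symmetry $u$ is constant, so under $\mathbb Q$ the events $\{X_{t+1}=X_t\}$ are independent with probability $2/3$. Under the posterior, the matchings between consecutive snapshots are independent. By symmetry, the same events are therefore independent under $\mathbb P$, with probability $q=EN_+/n$. Here $N_+$ counts the transitions $+\to+$ in one matching. Its law is $f(s)\propto\binom ns^24^s$, so
$$(s+1)^2f(s+1)=4(n-s)^2f(s). \tag{12}$$
Summing (12) gives $EN_+^2=4E(n-N_+)^2$, which rearranges to
$$q-\frac23=\frac{\operatorname{Var}N_+}{n^2(2-q)}.$$

By (12), the mode of $f$ is $2n/3+O(1)$, and $f(s+1)/f(s)=1+O(n^{-1/2})$ within distance $\sqrt n$ of it for large $n$. Hence $\max f=O(n^{-1/2})$, and $\operatorname{Var}N_+$ is at least a constant times $n$. This proves the first bound.

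Data processing and Pinsker's inequality, applied to the $T-1$ independent events, give the second. Chebyshev's inequality for the number of these events that occur gives the limit $1$. Theorem 1(c) gives the limit $0$. ∎

The rate is also sharp for a single state marginal. Take the same snapshots at times $1$ and $3$, with an uninformative measurement at time $2$. Let $X_2$ equal $X_1,-X_1,0$ with probabilities $\frac23,\frac16,\frac16$. Let $X_3\in\{+,-\}$ be uniform if $X_2=0$, and equal to $X_2$ with probability $\frac56$ otherwise. Then $(X_1,X_3)$ follows the chain above. The conditional probability of $X_2=0$ is $\frac18$ if $X_1=X_3$ and $\frac14$ otherwise. Thus $n_2(0)-n_2^B(0)=(q-\frac23)/8\ge c_0/(8M)$.

## VI. Conclusion

We showed that collective forward-backward inference reproduces exact Bayesian inference from unlabeled data up to order $1/M$, at every time and for every horizon. Under strong mixing this holds for all data, and whole trajectories remain accurate for $T=o(M^2)$.

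The results concern the fixed points of the algorithms, and we have not optimized the constants. The Gaussian result is a mean square statement about the first two moments of a stable model. Unstable dynamics and worst-case Gaussian data are not covered.

## Appendix

### A. Proof of Theorem 1

The constants $c<\infty$ and $\rho\in(0,1)$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\kappa$. For $M=1$ we have $\mathbb P=\mathbb Q$, so assume $M\ge2$.

**Minors of a permanent.** For an $(n-1)\times n$ matrix $H$ with entries in $[1,\kappa]$, let $h(H)$ be the probability vector with
$$h_k(H)\propto\operatorname{per}(H\text{ without column }k).$$
The empty permanent is $1$. The next lemma uses a cavity recursion, in the spirit of [17].

**Lemma 1.** *We have $h_k(H)\le\kappa h_l(H)$ for all $k,l$. If $H'$ is another such matrix differing from $H$ in one row, then $h_k(H')=e^{O(1/n)}h_k(H)$ for all $k$. If $H'$ differs only in column $k_0$, the same holds for all $k\ne k_0$.*

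*Proof.* For $k\ne l$, let $H^{kl}$ be the $(n-2)\times(n-1)$ matrix obtained by deleting columns $k,l$ and transposing. Put $r=h(H^{kl})$. Expanding along columns $l$ and $k$ gives
$$\frac{h_k(H)}{h_l(H)}=\frac{\sum_ir_iH_{il}}{\sum_ir_iH_{ik}}. \tag{13}$$
This proves the first claim.

Let $\delta_n$ be the supremum of the absolute change of $\log(h_k/h_l)$ when one row is changed. Let $\eta_n$ be the corresponding supremum when one column other than $k,l$ is changed. Both are at most $2\log\kappa$.

By Birkhoff's theorem [16], a matrix with entries in $[1,\kappa]$ contracts the Hilbert distance $\max_{i,i'}\log\frac{r_ir'_{i'}}{r_{i'}r'_i}$ by the factor $\tau=(\kappa-1)/(\kappa+1)$.

Let $n\ge3$. Changing a column of $H$ other than $k,l$ changes a row of $H^{kl}$, so (13) gives $\eta_n\le\tau\delta_{n-1}$. Changing row $i_0$ of $H$ changes column $i_0$ of $H^{kl}$. Omitting the term $i_0$ changes each sum in (13) by a factor at most $1+\kappa^2/(n-2)$. Applying Birkhoff's theorem to the remaining terms gives
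$$\delta_n\le\tau\eta_{n-1}+\frac{2\kappa^2}{n-2}.$$
Iteration yields $\delta_n+\eta_n=O(1/n)$. The remaining claims follow by normalization, using $h_{k_0}\le\kappa/n$ in the column case. ∎

**Stability of the message equations.** For a function attached to time $t$, let $\|\cdot\|$ be the norm of $L^2(m_t)$. A *message family* consists of measurable functions $a_t,b_t$ of the state, with values in $[1,\kappa]$ and $a_1=b_T=1$. Its residuals are $r_1^+=r_T^-=0$ and
$$r_t^+=a_t-F_{t-1}(a_{t-1},b_{t-1}),\qquad r_t^-=b_t-B_{t+1}(a_{t+1},b_{t+1}).$$

**Lemma 2.** *Every message family satisfies*
$$\|a_t-\alpha_t\|+\|b_t-\beta_t\|\le c\sum_s\rho^{|t-s|}\big(\|r_s^+\|+\|r_s^-\|\big).$$

*Proof.* We start with two facts about $\mathbb Q^v$ when $v$ takes values in $[\kappa^{-2},1]$. They also hold for the measure $\mathbb Q^v_{[s,t]}$ built in the same way from the factors inside a time interval $[s,t]$.

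The process $Z$ is Markov. The conditional law of $Z_t$, given any collection of other coordinates, has a density in $[\kappa^{-4},\kappa^4]$ with respect to $m_t$. One transition therefore maps $L^2$ boundedly into $L^\infty$, and each further transition contracts oscillations by $1-\kappa^{-4}$. Hence
$$|\operatorname{Cov}(f(Z_s),g(Z_t))|\le c\rho^{|s-t|}\|f\|\,\|g\|. \tag{14}$$
Conditioning on the even times makes the odd times independent, and conversely. Averaging the two resulting variance bounds gives
$$\operatorname{Var}\Big(\sum_tf_t(Z_t)\Big)\ge\frac1{2\kappa^4}\sum_t\operatorname{Var}_{m_t}(f_t). \tag{15}$$

*Step 1: comparison with ordinary messages.* Set $v_t(j)=1/\nu_t^j(a_tb_t)$. Let $\Phi_t$ be the forward map in (3) for this fixed $v$, so that $\Phi_t(a_t)=a_{t+1}-r_{t+1}^+$. For $s<t$, the composition $\Phi_{s,t}=\Phi_{t-1}\circ\dots\circ\Phi_s$ is
$$\Phi_{s,t}(a)(x)=\frac{E[a(X_s)K_{t-1}(X_{t-1},x)]}{E[a(X_s)]},$$
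with expectations under $\mathbb Q^v_{[s,t-1]}$.

For $a,a'$ with values in $[1,\kappa]$, the difference $\Phi_{s,t}(a)(x)-\Phi_{s,t}(a')(x)$ is the covariance of $a/Ea-a'/Ea'$ with $K_{t-1}(X_{t-1},x)$. By (14), its absolute value is at most $c\rho^{t-s}\|a-a'\|$. With $\Phi_{t,t}$ the identity, we have the telescoping sum
$$a_t-a_t^v=\sum_{s=2}^t\big[\Phi_{s,t}(a_s)-\Phi_{s,t}(a_s-r_s^+)\big].$$
The backward messages are treated in the same way, and we obtain
$$\|a_t-a_t^v\|+\|b_t-b_t^v\|\le c\,e_t,\qquad e_t:=\sum_s\rho^{|t-s|}\big(\|r_s^+\|+\|r_s^-\|\big).$$
Let $q_t$ be the density of $J_t$ under $\mathbb Q^v$ relative to the uniform law. It is proportional to $\nu_t^j(a_t^vb_t^v)/\nu_t^j(a_tb_t)$. Jensen's inequality and normalization give $\|q_t-1\|\le ce_t$.

*Step 2: comparison of $v$ with $u$.* We use exponential weights, as in [18]. Fix $t_0$ and let $w_t=e^{-\varepsilon|t-t_0|}$. Then
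$$\frac{(w_s-w_t)^2}{2w_sw_t}\le\cosh(\varepsilon(s-t))-1,\qquad \chi(\varepsilon):=\sum_{k\in\mathbb Z}\rho^{|k|}(\cosh\varepsilon k-1)\xrightarrow[\varepsilon\to0]{}0. \tag{16}$$
Let $\theta_t$ be $\log(v_t/u_t)$ minus its average over $[M]$. Interpolate by the weights $u^{1-\zeta}v^\zeta$, $0\le\zeta\le1$, which stay in $[\kappa^{-2},1]$. Under each interpolating measure, (14)–(16) give
$$\begin{aligned}\operatorname{Cov}_\zeta\Big(\sum_t w_t^2\theta_t,\sum_t\theta_t\Big)&=\operatorname{Var}_\zeta\Big(\sum_t w_t\theta_t\Big)+\frac12\sum_{s,t}(w_s-w_t)^2\operatorname{Cov}_\zeta(\theta_s,\theta_t)\\&\ge\Big(\frac1{2\kappa^4}-c\chi(\varepsilon)\Big)\sum_tw_t^2\|\theta_t\|^2.\end{aligned}$$
Choose $\varepsilon=\varepsilon(\kappa)$ so that the bracket is at least $1/(4\kappa^4)$.

The left side is the $\zeta$-derivative of $E_\zeta\sum_tw_t^2\theta_t(J_t)$. Its integral over $[0,1]$ is therefore $\sum_tw_t^2m_t((q_t-1)\theta_t)$. Cauchy–Schwarz gives $\sum_tw_t^2\|\theta_t\|^2\le c\sum_tw_t^2e_t^2$, and so
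$$\|\theta_{t_0}\|\le c\sum_te^{-\varepsilon|t-t_0|}e_t.$$

*Step 3: conclusion.* The value $a_t^v(x)$ is the mean of $K_{t-1}(X_{t-1},x)$ under $\mathbb Q^v_{[1,t-1]}$. Differentiating along the same interpolation and using (14),
$$|a_t^v(x)-\alpha_t(x)|\le c\sum_{s<t}\rho^{t-s}\|\theta_s\|.$$
A symmetric bound holds for $b_t^v-\beta_t$. A convolution of exponentially decaying sequences decays exponentially, so the three steps prove the lemma. ∎

We also need smoothness of the update maps. Let $a,b,a',b'$ take values in $[1,\kappa]$, and put $\Delta=\|a'-a\|+\|b'-b\|$. Uniformly in $x$,
$$\begin{aligned}F_t(a',b')-F_t(a,b)&=O(\Delta),\\ F_t(a',b')-F_t(a,b)&=DF_t(a,b)[a'-a,b'-b]+O(\Delta^2),\end{aligned} \tag{17}$$
where the derivative $DF_t(a,b)$ is linear. The same holds for $B_t$.

To see this, differentiate along the segment between the two pairs. With $f=|a'-a|+|b'-b|$, the $j$th summands in the definition of $F_t$ have first derivative $O(\nu_t^j(f))$ and second derivative $O(\nu_t^j(f^2))$. Their averages over $j$ thus have derivatives $O(\Delta)$ and $O(\Delta^2)$. These averages are bounded above and below, and (17) follows by the quotient rule.

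**Messages of the exact posterior.** Fix an association sequence $\mathbf j=(j_1,\dots,j_T)$ and put $N=M-1$. Renumber the measurements so that $j_t=M$ for all $t$. Let $x_t^i$, $i\in[N]$, be the hidden state that produced measurement $i$ at time $t$, and let
$$H_t=\big(K_t(x_t^i,x_{t+1}^k)\big)_{i,k\in[N]}.$$
Summing over the associations of the other $N$ individuals amounts to summing over matchings between consecutive times. Therefore
$$\mathbb P(dz)\propto W(dz)\,\mathcal Z(\mathbf j),\qquad \mathcal Z(\mathbf j)=\int\prod_{t<T}\operatorname{per}(H_t)\prod_{t\le T}\prod_{i\le N}\nu_t^i(dx_t^i). \tag{18}$$
Let $\mathbb E$ denote expectation over the configuration $(x_t^i)$ under the normalized integrand of (18).

Define $\alpha_1^i=\beta_T^i=1$ and
$$\beta_t^i(x)=\sum_kK_t(x,x_{t+1}^k)\,h_k(H_t\text{ without row }i),$$
$$\alpha_{t+1}^k(x)=\sum_iK_t(x_t^i,x)\,h_i(H_t^\top\text{ without row }k).$$
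The functions $\alpha_t^i,\beta_t^i$ do not depend on $x_t^i$. Expanding the two permanents that contain $x_t^i$ shows that its conditional law, given all other coordinates, is proportional to $\alpha_t^i\beta_t^i\nu_t^i$.

Put $\hat\alpha_t=\alpha_t^1$ and $\hat\beta_t=\beta_t^1$. These form a random message family.

Call a function of the configuration *slow* if it is $O(1)$ and changes by $O(1/M)$ when any one coordinate is changed. It may have further arguments, in which case the bounds must be uniform in them. Products and averages of slow functions are slow, as are reciprocals of slow functions that are bounded below.

By Lemma 1, $\hat\alpha_t(x)$ and $\hat\beta_t(x)$ are slow. Deleting two different rows of a matrix produces matrices that differ in one row, up to order. So Lemma 1 also gives
$$\alpha_t^i=\hat\alpha_t+O(1/M),\qquad\beta_t^i=\hat\beta_t+O(1/M). \tag{19}$$

Let $\omega_t^i$ be the probability measure proportional to $\hat\alpha_t\hat\beta_t\nu_t^i$. The following conditional centering argument is familiar from mean-field models [19].

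**Lemma 3.** *Let $f(x)$ and $G$ be slow, and let $U=\frac1N\sum_i\big[f(x_t^i)-\omega_t^i(f)\big]$. Then $\mathbb E[UG]=O(1/M)$ and $\mathbb EU^2=O(1/M)$.*

*Proof.* Let $D_i$ be the $i$th summand. Suppose $G'$ is $O(1)$ and changes by $O(1/M)$ when $x_t^i$ is changed. In $G'$, and in the dependence of the function $f$ on the configuration, replace $x_t^i$ by a fixed point. Replace $\omega_t^i$ by the conditional law of $x_t^i$. By (19), these replacements change $D_iG'$ by $O(1/M)$. The result has conditional mean zero given the other coordinates.

Hence $\mathbb E[D_iG']=O(1/M)$. Apply this with $G'=G$, and with $G'=D_k$ for $k\ne i$. The diagonal terms contribute $O(1/M)$ to $\mathbb EU^2$. ∎

**Lemma 4.** *Uniformly in $t$, $x$ and $\mathbf j$,*
$$|\mathbb E\hat\alpha_t(x)-\alpha_t(x)|+\mathbb E\big(\hat\alpha_t(x)-\alpha_t(x)\big)^2\le c/M,$$
*and the same holds for $\hat\beta_t-\beta_t$.*

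*Proof.* Let $p_{ik}$ be the permanent of $H_t$ without row $i$ and column $k$. Row expansion gives $\operatorname{per}(H_t)=\beta_t^i(x_t^i)\sum_kp_{ik}$, so
$$p_{i1}=\operatorname{per}(H_t)\,\frac{h_1(H_t\text{ without row }i)}{\beta_t^i(x_t^i)}.$$
By Lemma 1, the numerator depends on $i$ only through a factor $e^{O(1/M)}$. The weights defining $\hat\alpha_{t+1}$ are proportional to $p_{i1}$. Together with (19), this gives
$$\hat\alpha_{t+1}(x)=\frac{\sum_iK_t(x_t^i,x)/\hat\beta_t(x_t^i)}{\sum_i1/\hat\beta_t(x_t^i)}+O(1/M). \tag{20}$$

Fix $x$, and take the slow functions $f_1=K_t(\cdot,x)/\hat\beta_t$ and $f_0=1/\hat\beta_t$. Let $U_1,U_0$ be the corresponding variables in Lemma 3, and let $G_l=\frac1N\sum_i\omega_t^i(f_l)$. Both $G_l$ are slow, and both $G_0$ and $G_0+U_0$ lie in $[1/\kappa,1]$. The fraction in (20) equals
$$\frac{G_1+U_1}{G_0+U_0}=\frac{G_1}{G_0}+\frac{U_1}{G_0}-\frac{G_1U_0}{G_0^2}+O(U_0^2+U_1^2).$$
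The ratio $G_1/G_0$ is $F_t(\hat\alpha_t,\hat\beta_t)(x)$ with the term $j=M$ omitted from both sums. This omission changes it by $O(1/M)$.

The backward messages are treated in the same way after transposing. By Lemma 3, the residuals of $(\hat\alpha,\hat\beta)$ therefore satisfy
$$|\mathbb Er_t^\pm(x)|+\mathbb E\,r_t^\pm(x)^2\le c/M. \tag{21}$$

Apply Lemma 2 to each realization. Minkowski's inequality and (21) give
$$\mathbb E\|\hat\alpha_t-\alpha_t\|^2+\mathbb E\|\hat\beta_t-\beta_t\|^2\le c/M. \tag{22}$$
By (4),
$$\hat\alpha_{t+1}-\alpha_{t+1}=r_{t+1}^++F_t(\hat\alpha_t,\hat\beta_t)-F_t(\alpha_t,\beta_t).$$
So (17), (21) and (22) give the pointwise second moment bound.

For the bias, consider the deterministic message family $\bar a_t=\mathbb E\hat\alpha_t$, $\bar b_t=\mathbb E\hat\beta_t$. Expand around it using (17). The linear term has mean zero, and the remainder has mean $O(1/M)$ by (22). Thus
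$$\mathbb EF_t(\hat\alpha_t,\hat\beta_t)=F_t(\bar a_t,\bar b_t)+O(1/M),$$
and likewise for $B_t$. By (21), the residuals of $(\bar a,\bar b)$ are $O(1/M)$ uniformly in $x$. Lemma 2 now gives $\|\bar a_t-\alpha_t\|+\|\bar b_t-\beta_t\|\le c/M$. One more use of (4) and the first line of (17) makes this bound pointwise. ∎

**Proof of (a).** By (18), $d\mathbb P/d\mathbb Q=e^\Psi$ with
$$\Psi(\mathbf j)=\log\mathcal Z(\mathbf j)-\sum_t\log u_t(j_t)+\text{const}.$$
Let $\mathbf j'$ differ from $\mathbf j$ only in that $j_t'=i\le N$. The integral $\mathcal Z(\mathbf j')$ is obtained from $\mathcal Z(\mathbf j)$ by replacing $\nu_t^i$ with $\nu_t^M$. Integrating out $x_t^i$ first gives
$$\frac{\mathcal Z(\mathbf j')}{\mathcal Z(\mathbf j)}=\mathbb E\,\frac{\nu_t^M(\alpha_t^i\beta_t^i)}{\nu_t^i(\alpha_t^i\beta_t^i)}.$$
The numerator and denominator lie in $[1,\kappa^2]$. By (19) and Lemma 4, they have bias and mean square error $O(1/M)$ around $1/u_t(M)$ and $1/u_t(i)$, respectively. A second order expansion of the quotient gives
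$$\mathcal Z(\mathbf j')/\mathcal Z(\mathbf j)=e^{O(1/M)}\,u_t(i)/u_t(M).$$
Hence $|\Psi(\mathbf j')-\Psi(\mathbf j)|\le\delta:=c/M$.

**Proof of (b).** Every forward or backward transition kernel $k$ of $\mathbb Q$ satisfies $k(z',\cdot)\ge\kappa^{-8}k(z,\cdot)$. Two copies $Z,Z'$ with different starting points can therefore be coupled as follows.

Generate $Z$, and toss independent coins with success probability $\kappa^{-8}$. Before the first success, move $Z'$ by the kernel proportional to $k(z',\cdot)-\kappa^{-8}k(z,\cdot)$. From the first success on, let $Z'$ copy $Z$. The number of disagreements after the starting time is bounded by a geometric variable $Y$ that is independent of $Z$.

Let $\phi(z_I)=E_{\mathbb Q}[e^\Psi\mid Z_I=z_I]$, which is $d\mathbb P_I/d\mathbb Q_I$. Use the coupling independently on both sides of $I$. By (a), for all $z_I,z_I'$,
$$\phi(z_I')\le\phi(z_I)\,e^{\delta\ell}\big(Ee^{\delta Y}\big)^2.$$
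For $M\ge M_0(\kappa)$ we have $Ee^{\delta Y}\le e^{c\delta}$. Since $\phi$ has mean one, (8) follows.

Now let $M<M_0$. By (a), under both $\mathbb P$ and $\mathbb Q$, the conditional density of $Z_t$ given any other coordinates lies between $(\kappa^4e^\delta)^{-1}$ and $\kappa^4e^\delta$. Hence $|\log\phi|\le c\ell$, which gives (8) after enlarging $c$.

**Proof of (c).** By the same coupling, the increments of the martingale $E_{\mathbb Q}[\Psi\mid Z_1,\dots,Z_t]$ are bounded by $\delta(1+EY)$. Since $E_{\mathbb Q}e^\Psi=1$, we have $E_{\mathbb Q}\Psi\le0$. Jensen's inequality and the Azuma–Hoeffding bound give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=E_{\mathbb P}\Psi\le\log E_{\mathbb Q}e^{2\Psi}\le2E_{\mathbb Q}\Psi+cT\delta^2\le cT/M^2.\qquad∎$$

### B. Proofs of Theorem 2 and Corollary 2

Constants now depend only on the model parameters. Subtracting the known prior means, assume that all variables are centered. Stability of $A$ and positivity of $R$ give, uniformly in $T$,
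$$|\Sigma_{st}|+|\operatorname{Cov}(X_t,O_s)|\le c\rho^{|s-t|},\qquad \lambda_-I\preceq\Sigma\preceq\lambda_+I, \tag{23}$$
with $0<\lambda_-\le\lambda_+<\infty$.

Let $\tilde\Sigma$ be the sample covariance of the labeled observation paths, and put $\Sigma^B=E[\tilde\Sigma\mid\mathcal Y]$. Conditioning first on the labeled observations gives
$$E[\bar x_t\mid\mathcal Y]=L_t\hat\mu=\mu_t,\qquad E[S_t\mid\mathcal Y]=V_t+L_t\Sigma^BL_t^\top. \tag{24}$$
It remains to compare $\Sigma^B$ with $\hat\Sigma$.

**Exchanging two futures.** The next lemma starts from the Hoeffding decomposition, which was applied to two-snapshot posteriors in [10].

**Lemma 5.** *Let $(U,V)$ be a centered Gaussian vector with density $\varphi$. Suppose that $\operatorname{Cov}(U,V)$ has rank at most $d$, and that all canonical correlations are at most $r<1$. Take $M\ge2$ independent copies, and let $\mathcal G$ be generated by the empirical distribution of the $U^m$ and that of the $V^m$. Let $\partial_a$ differentiate in $u$ along $a$, and $\partial_b$ in $v$ along $b$. Then $f=\partial_a\partial_b\varphi/\varphi$ satisfies*
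$$\big\|E[f(U^1,V^1)\mid\mathcal G]\big\|_2\le\frac{c(r,d)}M\,|\operatorname{Cov}(U)^{-1/2}a|\;|\operatorname{Cov}(V)^{-1/2}b|.$$

*Proof.* Change coordinates separately in $U$ and $V$, so that both are standard and only the first $d'\le d$ pairs $(U_i,V_i)$ are correlated. Assume $|a|=|b|=1$.

Let $G$ be bounded, centered and $\mathcal G$-measurable, and write $Z^m=(U^m,V^m)$. Define $g$ and $g_2$ by
$$g(z)=E[G\mid Z^1=z],\qquad g(z)+g(z')+g_2(z,z')=E[G\mid Z^1=z,Z^2=z'].$$
The variables $g_2(Z^m,Z^{m'})$, $m<m'$, are orthogonal components of $G$. Hence $\binom M2\|g_2\|_2^2\le\|G\|_2^2$.

The variable $G$ is unchanged when $V^1$ and $V^2$ are exchanged. With $\sigma(u,v,u',v')=(u,v',u',v)$, this gives
$$g(u,v)+g(u',v')-g(u,v')-g(u',v)=g_2\circ\sigma-g_2. \tag{25}$$
Let $\psi(u,v,u',v')$ be a Gaussian density whose $(u,v)$-marginal is $\varphi$. Integrate (25) against $\partial_a\partial_b\psi$. Each of the last three terms on the left is constant in $u$ or in $v$, and so contributes zero. The first contributes $E[f(Z^1)G]$. By Cauchy–Schwarz,
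$$|E[f(Z^1)G]|\le\|g_2\|_2\sum_{k=1}^2\Big(\int\frac{(\partial_a\partial_b\psi)^2}{\varphi_k}\Big)^{1/2}, \tag{26}$$
where $\varphi_1=\varphi\otimes\varphi$ and $\varphi_2=\varphi_1\circ\sigma$. We now choose $\psi$ so that both integrals are bounded.

On the uncorrelated coordinates, let the second individual be an independent copy of the first. Let $Z_\circ$ collect the $2d'$ correlated coordinates, with covariance $\Gamma$. On these, put
$$Z_\circ'=(1-\epsilon)Z_\circ+\epsilon Z_\circ'',\qquad \epsilon=\frac{1-r}{2(1+r)},$$
where $Z_\circ''$ is an independent copy of $Z_\circ$.

Consider the sum and difference $(Z_\circ\pm Z_\circ')/\sqrt2$. Under $\psi$ their joint covariance is the positive definite matrix
$$\begin{pmatrix}2-2\epsilon+\epsilon^2&\epsilon(1-\epsilon)\\ \epsilon(1-\epsilon)&\epsilon^2\end{pmatrix}\otimes\Gamma.$$
Under $\varphi_1$ it is $\operatorname{diag}(\Gamma,\Gamma)$. The map $\sigma$ only changes the sign of the $V$-part of the difference, and the eigenvalues of $\Gamma$ lie in $[1-r,1+r]$. So under either $\varphi_k$ the covariance is at least $\operatorname{diag}(1,2\epsilon)\otimes\Gamma$. Since
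$$\begin{pmatrix}2\epsilon-\epsilon^2&-\epsilon(1-\epsilon)\\-\epsilon(1-\epsilon)&4\epsilon-\epsilon^2\end{pmatrix}\succ0,$$
the covariance under $\psi$ is strictly less than twice that under $\varphi_k$. Thus $\psi^2/\varphi_k$ is a multiple of a Gaussian density, and the integrals in (26) are finite.

After rotating the uncorrelated coordinates, each of $a,b$ involves at most one of them. The other uncorrelated coordinates integrate to one. What remains are Gaussian integrals in dimension at most $4d+4$. They depend continuously on the unit vectors $a,b$ and on the correlations in $[0,r]^{d'}$, so by compactness they are bounded by $c(r,d)$.

Therefore $|E[f(Z^1)G]|\le c(r,d)\|G\|_2/M$. Since $Ef=0$, duality in $L^2(\mathcal G)$ proves the lemma. ∎

**A weighted matrix inequality.**

**Lemma 6.** *Let $\Theta$ be symmetric and block diagonal, and let $\Sigma'\succ0$. Put $D_s=(\Sigma\Theta\Sigma')_{ss}$. Then*
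$$\operatorname{tr}(\Theta_t\Sigma'_{tt}\Theta_t)\le c\sum_s\rho^{|t-s|}\,|(\Sigma'_{ss})^{-1}|\,|D_s|^2,$$
*with $c,\rho$ independent of $T$, $\Theta$ and $\Sigma'$.*

*Proof.* Let $w_s=e^{-\varepsilon|s-t|}$ and $\Omega=\operatorname{diag}(w_s^2I)$. Then
$$\tfrac12(\Omega\Sigma+\Sigma\Omega)=\Omega^{1/2}(\Sigma+\Xi)\Omega^{1/2},\qquad \Xi_{ss'}=\frac{(w_s-w_{s'})^2}{2w_sw_{s'}}\Sigma_{ss'}.$$
By (16) and (23), the operator norm of $\Xi$ is at most $\lambda_-/2$ for a small fixed $\varepsilon$.

Put $\vartheta_s^2=\operatorname{tr}(\Theta_s\Sigma'_{ss}\Theta_s)$. Since $\Omega$ commutes with $\Theta$ and $\Theta\Sigma'\Theta\succeq0$,
$$\sum_sw_s^2\operatorname{tr}(\Theta_sD_s)=\operatorname{tr}\Big(\tfrac12(\Omega\Sigma+\Sigma\Omega)\,\Theta\Sigma'\Theta\Big)\ge\frac{\lambda_-}2\sum_sw_s^2\vartheta_s^2.$$
Also $\operatorname{tr}(\Theta_sD_s)\le\vartheta_s|(\Sigma'_{ss})^{-1}|^{1/2}|D_s|$. Cauchy–Schwarz completes the proof. ∎

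**Comparison of covariances.** Call a symmetric random matrix $\Sigma'$ *balanced* if
$$\Sigma'_{tt}=\hat P_t\ \text{ for all }t,\qquad \big\|(\Lambda(\Sigma'-\Sigma)\Lambda)_{st}\big\|_2\le c/M\ \text{ for all }s\ne t.$$

*Step 1: $\Sigma^B$ is balanced.* The diagonal blocks of $\tilde\Sigma$ are the $\mathcal Y$-measurable matrices $\hat P_t$.

For $s<t$, apply Lemma 5 with $U=(O_1,\dots,O_s)$ and $V=(O_{s+1},\dots,O_T)$. Their cross-covariance factors through $X_s$, so it has rank at most $d$. Their canonical correlations are at most $1-\lambda_-/\lambda_+$ by (23). Moreover, $\mathcal Y\subset\mathcal G$.

Let $\xi=\Lambda O\sim\mathcal N(0,\Lambda)$. For coordinate directions in blocks $s$ and $t$, the functions $f$ of Lemma 5 are the entries of $\xi_s\xi_t^\top-\Lambda_{st}$. By exchangeability,
$$\Big\|E\Big[\frac1M\sum_m\xi_s^m(\xi_t^m)^\top-\Lambda_{st}\;\Big|\;\mathcal Y\Big]\Big\|_2\le\frac cM.$$
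The block $(\Lambda\tilde\Sigma\Lambda)_{st}$ is the sample cross-covariance of $\xi_s$ and $\xi_t$. It differs from $\frac1M\sum_m\xi_s^m(\xi_t^m)^\top$ by $O(1/M)$ in $\|\cdot\|_2$, because the sample means are $O(M^{-1/2})$ in $L^4$. This proves the claim.

*Step 2: $\hat\Sigma$ is balanced.* From (6),
$$\Sigma\Theta\hat\Sigma=\Sigma-\hat\Sigma,\qquad \Lambda(\hat\Sigma-\Sigma)\Lambda=-\Theta+\Theta\hat\Sigma\Theta. \tag{27}$$
By the first identity, Lemma 6 applies with $\Sigma'=\hat\Sigma$ and $D_s=\Sigma_{ss}-\hat P_s$.

Gaussian sample covariances satisfy $E|D_s|^8\le c/M^4$. The diagonal entries of $\Sigma_{ss}^{1/2}\hat P_s^{-1}\Sigma_{ss}^{1/2}$ are distributed as $(M-1)/\chi^2_{M-d_o}$. Hence $E|\hat P_s^{-1}|^4\le c$ for $M\ge d_o+9$. The Cauchy–Schwarz and Minkowski inequalities now give
$$\|\vartheta_t^2\|_2\le c/M,\qquad \vartheta_t^2=\operatorname{tr}(\Theta_t\hat P_t\Theta_t).$$
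Since $\Theta\hat\Sigma\Theta\succeq0$, its $(s,t)$ block has Frobenius norm at most $\vartheta_s\vartheta_t$. The second identity in (27) proves the claim.

*Step 3: any two balanced matrices $\Sigma',\Sigma''$ satisfy*
$$\|L_t(\Sigma'-\Sigma'')L_t^\top\|_2\le c/M. \tag{28}$$
Split $\Delta=\Lambda(\Sigma'-\Sigma'')\Lambda$ into its block diagonal part $\Delta^{\rm d}$ and the remainder $\Delta^{\rm o}$. The blocks of $\Delta^{\rm o}$ are $O(1/M)$ in $\|\cdot\|_2$.

The diagonal blocks of $\Sigma\Delta\Sigma$ vanish, so
$$(\Sigma\Delta^{\rm d}\Sigma)_{ss}=-(\Sigma\Delta^{\rm o}\Sigma)_{ss}.$$
The right side is $O(1/M)$ in $\|\cdot\|_2$ by (23). Lemma 6, applied to the pair $\Delta^{\rm d},\Sigma$, shows that the blocks of $\Delta^{\rm d}$ are $O(1/M)$ as well. Finally,
$$L_t(\Sigma'-\Sigma'')L_t^\top=\operatorname{Cov}(X_t,O)\,\Delta\,\operatorname{Cov}(O,X_t),$$
and (23) gives (28).

**Proof of Theorem 2.** Equations (7), (24) and (28) prove (9). By orthogonality,
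$$E|P_t-S_t|^2\le\inf_{\tilde S}E|\tilde S-S_t|^2+c/M^2.$$
For (10), it is enough to show that the infimum is at least $1/(cM)$.

The precision matrix of $(X_1,\dots,X_T)$ given $O$ is block tridiagonal with bounded blocks, so $V_t\succeq I/c$. Given all labeled observations, $(M-1)(S_t)_{11}/(V_t)_{11}$ is noncentral chi-square with $M-1$ degrees of freedom. Its variance is at least $2(M-1)$. Hence even an estimator that knows the labels has risk at least $2(V_t)_{11}^2/(M-1)$. ∎

**Proof of Corollary 2.** By Lemma 6, the linear map $\Theta\mapsto((\Sigma\Theta\Sigma)_{ss})_s$ on symmetric block diagonal matrices is injective, and hence bijective. Let $\Theta^\circ$ solve
$$(\Sigma\Theta^\circ\Sigma)_{ss}=\Sigma_{ss}-\hat P_s\quad\text{for all }s.$$
Then $\Sigma^\circ=\Sigma-\Sigma\Theta^\circ\Sigma$ is balanced, and it is an affine function of $\hat P_1,\dots,\hat P_t$. By (24) and (28), the affine estimator $V_t+L_t\Sigma^\circ L_t^\top$ is within $c/M$ of $E[S_t\mid\mathcal Y]$ in $\|\cdot\|_2$.

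The Kalman estimate $P_t^K$ is the orthogonal projection of $S_t$ onto the affine functions of $\hat P_1,\dots,\hat P_t$. These functions are $\mathcal Y$-measurable, so $P_t^K$ is also the projection of $E[S_t\mid\mathcal Y]$. It is therefore at least as close to $E[S_t\mid\mathcal Y]$ as the affine estimator above. This proves the bound in (9), and (10) follows as before. ∎
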